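# QUASI DISTANCES FOR WHICH THOM'S GRADIENT CONJECTURE FAILS, WITH APPLICATION TO THE GENERALIZED PROXIMAL ALGORITHM AND TO HIRING AND FIRING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We show that the proximal algorithm with a quasi distance can converge without a limit direction, even on a strictly convex polynomial. Such a polynomial is constructed for every gauge on $\mathbb R^3$ whose polar has a curved kink. This class contains the sum of a hiring and firing cost and a planar Euclidean norm, as well as semialgebraic norms arbitrarily close to the Euclidean one. The failure occurs on an open set of initial points, for all admissible proximal parameters below a given bound. It also occurs for steepest descent curves, so Thom's gradient conjecture does not extend to normed spaces. In the plane, proximal sequences of strictly convex polynomials do have a limit direction, provided that the unit circle of the gauge is piecewise $C^1$. As an application, we give a firm with four products, two of which share a Euclidean adjustment cost, that alternates forever between hiring and firing.

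**Keywords:** Proximal point algorithm, quasi distance, gradient conjecture, oscillation, limit of the firm.

**MSC[2020]:** 90C26, 90C25, 65K10, 34A60, 14P10

## 1. INTRODUCTION

The proximal point method of Martinet [1] and Rockafellar [2] penalizes each move by its squared Euclidean length. In behavioral models, this length is replaced by a quasi distance $q$, so that a move and its reverse may have different costs; see [3]. For a difference $f=g-h$ of convex functions, Souza, Oliveira and Soubeyran [4] studied the generalized proximal linearized algorithm (GPLA)

$$x^{k+1}\in\arg\min_x\Big\{g(x)-\langle w^k,x-x^k\rangle+\frac1{2\lambda_k}q^2(x^k,x)\Big\},\qquad w^k\in\partial h(x^k).\tag{1}$$

Their only requirement on the quasi distance is their Condition 1: $\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|$ for some $\alpha,\beta>0$. They show that cluster points are critical. In [4, Remark 5] they invoke the Kurdyka-Łojasiewicz inequality and [5] to obtain convergence of the whole sequence. In their application, $q$ measures hiring and firing costs, and the limit $x^*$ is the final size of a firm.

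It is natural to ask whether these conclusions can be strengthened. Does the direction $(x^k-x^*)/\|x^k-x^*\|$ converge? Does the firm eventually stop reversing its decisions?

For Euclidean gradient curves of analytic functions, convergence of the direction is Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusiński [6]. The stronger property of non-oscillation is obtained in the recent preprints [7, 8], the second of which allows definable, locally Lipschitz Riemannian metrics. The closest counterexamples we know use either a convex function which is not definable [9, 10], or a position-dependent metric which is singular, merely Hölder, or not definable; see [11] and [8, Section 9].

Less is known in normed spaces. Gradient flows of convex functions need not be contractive there [12]. However, the Rayleigh quotient of a homogeneous convex function still decreases along them [13], which suggests that directions might still converge. One must set aside oscillations caused by an arbitrary choice among minimizers. For instance, with $f=(x_1+x_2)^2$ and the $\ell^1$ norm, each step can be divided at will between the two coordinates.

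This paper has two aims. The first is to answer both questions negatively, under assumptions much stronger than those of [4]. In our examples $h=0$, the objective is a strictly convex polynomial of degree 14, $q$ is translation invariant, and each subproblem has exactly one solution. The construction applies to every gauge on $\mathbb R^3$ satisfying Condition 2 below, and any number of coordinates with hiring and firing costs can be added. The polynomial depends on $q$ but not on $\{\lambda_k\}$. In $\mathbb R^3$ it also works for steepest descent curves, and $\beta/\alpha$ can be arbitrarily close to $1$. To our knowledge, this is the first counterexample to the gradient conjecture for a norm and a strictly convex polynomial.

The second aim is to show that dimension three is the least possible for such proximal sequences, among gauges which are semialgebraic.

Section 2 collects facts on gauges and states Condition 2. Section 3 contains the construction, and Section 4 treats the plane. Section 5 returns to the firm. The cases left open are listed in the conclusions.

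## 2. PRELIMINARIES

### 2.1. Gauges

**Definition 1.** *A gauge on $\mathbb R^n$ is a convex, positively homogeneous function $N:\mathbb R^n\to\mathbb R_+$ which vanishes only at $0$. Its polar is $N^\circ(p)=\max\{\langle p,v\rangle:N(v)\le1\}$.*

Every gauge defines a quasi distance $q(x,y)=N(x-y)$ satisfying Condition 1. The set $\partial N^\circ(p)$ consists of the maximizers in Definition 1. If $v\ne0$, $\mu>0$ and $p\in\mu\,\partial N(v)$, then

$$N^\circ(p)=\mu,\qquad \langle p,v\rangle=\mu N(v),\qquad v/N(v)\in\partial N^\circ(p).\tag{2}$$

The hiring and firing cost of [4] corresponds to the gauge $\rho^-v_++\rho^+v_-$ on $\mathbb R$, where $v_\pm=\max\{\pm v,0\}$ and $\rho^\pm>0$.

### 2.2. The algorithm

Following [4], we call $\{\lambda_k\}$ *admissible* if it is positive and bounded, with $\liminf_k\lambda_k>0$. When $h$ is affine and $q(x,y)=N(x-y)$, iteration (1) becomes

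$$x^{k+1}=\arg\min_x\Big\{f(x)+\frac1{2\lambda_k}N^2(x^k-x)\Big\}.\tag{3}$$

We use the following case of [5, Theorem 2.9]. Let $f$ be a polynomial and $\{x^k\}$ a bounded sequence such that, for some $a,b>0$ and all $k$,

$$f(x^{k+1})+a\|x^{k+1}-x^k\|^2\le f(x^k),\qquad\|\nabla f(x^{k+1})\|\le b\|x^{k+1}-x^k\|.$$

Then $\{x^k\}$ has finite length and converges to a critical point.

**Proposition 1.** *Let $f$ be a strictly convex polynomial minimized at $0$. Let $\{x^k\}$ be generated by (3), with $\{\lambda_k\}$ admissible and $x^0\ne0$. Put $v^k=x^k-x^{k+1}$ and $\mu_k=N(v^k)/\lambda_k$. Then $x^k\neq0$, $v^k\ne0$ and*

$$\nabla f(x^{k+1})\in\mu_k\partial N(v^k),\qquad \mu_k=N^\circ(\nabla f(x^{k+1}))\le N^\circ(\nabla f(x^k)).\tag{4}$$

*Moreover, $x^k\to0$ and $\sum_k\|v^k\|<\infty$.*

*Proof.* The subproblem is strictly convex and coercive, and the inclusion in (4) is its optimality condition. Together with (2), it shows that $v^k=0$ if and only if $x^{k+1}=0$. Both would give $x^k=0$, so by induction neither occurs.

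The equality in (4) follows from (2). The inequality follows from

$$\mu_kN(v^k)=\langle\nabla f(x^{k+1}),v^k\rangle\le\langle\nabla f(x^k),v^k\rangle\le N^\circ(\nabla f(x^k))N(v^k).$$

Finally, $f(x^{k+1})+N^2(v^k)/(2\lambda_k)\le f(x^k)$, and $f$ has bounded sublevel sets. In view of (4), the quoted theorem applies. □

The continuous counterpart of (3) is a *steepest descent curve*, that is, a locally absolutely continuous solution of

$$-\frac{dx}{dt}\in N^\circ(\nabla f(x))\,\partial N^\circ(\nabla f(x)).\tag{5}$$

For the Euclidean norm, this is the gradient flow. In general, the right-hand side is upper semicontinuous with nonempty compact convex values, so local solutions exist [14, §7]. For $f$ as above they extend to $[0,\infty)$, because $f$ decreases along them.

### 2.3. Gauges with a curved kink

We consider gauges $M$ on $\mathbb R^3$ with the following property.

**Condition 2:** On a conic neighborhood of some $\bar p\ne0$, we have $M^\circ=\max\{\varphi_0,\varphi_1\}$, where $\varphi_0,\varphi_1$ are $C^3$ and positively homogeneous of degree one. The difference $\Delta=\varphi_1-\varphi_0$ satisfies

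$$\Delta(\bar p)=0,\qquad\nabla\Delta(\bar p)\ne0,\qquad\langle\nabla^2\Delta(\bar p)e,e\rangle\ne0\ \text{ for some }e\perp\nabla\Delta(\bar p).$$

In words, the steepest descent direction jumps when the gradient crosses the surface $\Delta=0$, and this surface is curved.

**Example 1.** Let

$$M(v)=\rho^-(v_1)_++\rho^+(v_1)_-+\sqrt{v_2^2+v_3^2}.$$

Condition 2 holds with $\varphi_0=p_1/\rho^-$, $\varphi_1=(p_2^2+p_3^2)^{1/2}$, $\bar p=(\rho^-,1,0)$ and $e=(0,0,1)$. For $\rho^\pm=1$, this gauge is the spectral norm of the symmetric matrix with diagonal entries $v_1\pm v_2$ and off-diagonal entry $v_3$.

**Example 2.** Let $\gamma>1$ and $M^\circ(p)=\max\{\gamma|p_1|,\|p\|\}$. Then $M$ is a semialgebraic norm with $\|v\|/\gamma\le M(v)\le\|v\|$. Condition 2 holds with $\bar p=(1,\sqrt{\gamma^2-1},0)$ and $e=(0,0,1)$.

**Proposition 2.** *Let $M$ satisfy Condition 2. After exchanging $\varphi_0$ and $\varphi_1$ if necessary, there are a number $\kappa$ and a basis $p_r,p_c,p_a$ of $\mathbb R^3$ with the following property. Write*

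$$r=\langle p_r,\cdot\rangle,\qquad c=\langle p_c,\cdot\rangle,\qquad a=\langle p_a,\cdot\rangle.$$

*Let $p=p_r+tp_c+sp_a$, where $s=O(\varrho)$, $t=O(\varrho^2)$ and $\varrho\to0^+$. Then*

$$M^\circ(p)=1+O(\varrho),\qquad\Delta(p)=t+\tfrac12s^2+O(\varrho^3).$$

*For each $d\in\partial M^\circ(p)$ there is $\theta\in[-\frac12,\frac12]$ such that $\theta\Delta(p)=\frac12|\Delta(p)|$ and*

$$r(d)=1+O(\varrho),\qquad c(d)=\theta+O(\varrho),\qquad a(d)=(\kappa+\theta)s+O(\varrho^2).\tag{6}$$

*Proof.* Rescale $\bar p$ so that $M^\circ(\bar p)=1$, and put $p_r=\bar p$ and $d_i=\nabla\varphi_i(\bar p)$. By homogeneity, $\langle\bar p,d_i\rangle=1$ and $\nabla^2\varphi_i(\bar p)\bar p=0$. In particular, the distinct vectors $d_0,d_1$ are linearly independent.

Subtracting a multiple of $\bar p$ from $e$, we may assume that $e\perp d_0,d_1$. Put $\kappa_i=\langle\nabla^2\varphi_i(\bar p)e,e\rangle$. After rescaling $e$ and possibly exchanging the indices, $\kappa_1-\kappa_0=1$. Set $p_a=e$ and $\kappa=(\kappa_0+\kappa_1)/2$. Choose $p_c$ with $\langle p_c,d_0\rangle=-\frac12$ and $\langle p_c,d_1\rangle=\frac12$. Pairing with $d_0$ and $d_1$ shows that $p_r,p_c,p_a$ are independent.

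Taylor's formula gives the expansions of $M^\circ(p)$ and $\Delta(p)$, as well as

$$\nabla\varphi_i(p)=d_i+s\nabla^2\varphi_i(\bar p)p_a+O(\varrho^2).$$

By the subdifferential rule for a maximum, $d=(\frac12-\theta)\nabla\varphi_0(p)+(\frac12+\theta)\nabla\varphi_1(p)$, where $|\theta|\le\frac12$, and $\theta=\pm\frac12$ whenever $\pm\Delta(p)>0$. This yields (6). □

## 3. PROXIMAL SEQUENCES WITHOUT A LIMIT DIRECTION

Our iterates will approach the origin with $c$ of order $r$ and $a$ of order $r^2$. After rescaling, they follow a planar relay system which has a trapping region free of equilibria. We study this system first.

### 3.1. A relay system

Given $\delta>0$, put $w=u+\xi^7/\delta^6$ for $(\xi,u)\in\mathbb R^2$.

**Definition 2.** *Let $\varepsilon\ge0$. An $\varepsilon$-solution is a locally absolutely continuous curve $\tau\mapsto(\xi,u)\in[-1,1]^2$, defined on an interval beginning at $\tau=0$, such that almost everywhere, with $\vartheta:=\xi-\xi'$,*

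$$|\vartheta|\le\tfrac12+\varepsilon,\qquad\vartheta w\ge\tfrac12|w|-\varepsilon,\qquad|u'-2u-\xi|\le\varepsilon.\tag{7}$$

Thus a $0$-solution satisfies $\xi'=\xi-\vartheta$ and $u'=2u+\xi$, with $\vartheta=\frac12\operatorname{sign}w$ whenever $w\ne0$.

**Proposition 3.** *There are $\delta,\varepsilon>0$ and a compact set $A\subset\mathbb R^2$ with nonempty interior such that every $\varepsilon$-solution starting in $A$ satisfies:*

(1) *it stays in $[-\frac12,\frac12]^2$;*

(2) *if it is defined on $[0,\infty)$, each of the inequalities $\xi>\varepsilon$ and $\xi<-\varepsilon$ holds at arbitrarily large times.*

*Proof.* The first three steps concern $0$-solutions.

*Step 1: an outer barrier.* Write $\xi=\delta X$ and $u=\delta Y$. Consider the coercive function

$$V_1=\tfrac18X^8+XY+4Y^2$$

and the level $b_1=\frac18\,4^{-4/3}$. Since $\vartheta w=|w|/2$,

$$V_1'=-\frac{|Y+X^7|}{2\delta}+\Gamma,\qquad\Gamma=X(Y+X^7)+(X+8Y)(X+2Y).$$

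On the curve $Y=-X^7$ we have

$$V_1=X^8\big(4X^6-\tfrac78\big),\qquad\Gamma=X^2(1-8X^6)(1-2X^6).$$

This curve meets $\{V_1=b_1\}$ exactly where $X^6=\frac14$, and there $\Gamma<0$. In the $(X,Y)$-plane, the level set is compact and independent of $\delta$. Hence $V_1'<0$ on a neighborhood of it when $\delta$ is small. Fix such a $\delta$, small enough that also $|\xi|,|u|\le\frac1{16}$ on $\{V_1\le b_1\}$.

*Step 2: an inner barrier.* Let $V_0=\xi^2+|w|$. We have $w'=2w+\xi+O(\xi^6)$. Where $w\ne0$, it follows that

$$V_0'=2\xi(\xi-\vartheta)+2\vartheta w'=2V_0+O(V_0^3).$$

Where $w=0$ and $V_0$ is small and positive, we have $w'=\xi+O(\xi^6)\ne0$. Such times form a null set, because $w'=0$ almost everywhere on $\{w=0\}$.

Choose $b_0>0$ so small that $V_0'\ge V_0$ almost everywhere while $0<V_0\le2b_0$, and that $\{V_0\le2b_0\}\subset\{V_1<b_1\}$. Set

$$A=\{V_0\ge b_0,\ V_1\le b_1\}.$$

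This set is compact and has nonempty interior. A $0$-solution starting in $A$ lies in the interior of $A$ at all positive times.

*Step 3: $\xi$ takes both signs.* Suppose that a $0$-solution in $A$, defined on $[0,\infty)$, has $\xi\ge0$ throughout. Put $z=\xi+2u=u'$.

We claim that $z>0$ on $A\cap\{\xi\ge0,\ w\ge0\}$. Otherwise $-X^7\le Y\le-X/2$ at some point of this set. If $X=0$, the point is the origin, which is not in $A$. If $X>0$, then $X^6\ge\frac12$ and $Y(X+4Y)\ge0$, so $V_1\ge X^8/8>b_1$. This proves the claim, and by compactness $z\ge z_0>0$ on that set.

Whenever $z<z_0$ along the solution, we therefore have $w<0$, and

$$z'=\xi+\tfrac12+2z\ge\tfrac14.$$

Hence $u'=z\ge z_0$ from some time on, which contradicts the boundedness of $u$. The symmetry $(\xi,u)\mapsto(-\xi,-u)$ excludes $\xi\le0$ as well.

*Step 4: perturbation.* We use the usual compactness argument for differential inclusions; see [14, 15]. For $\varepsilon\le1$, the $\varepsilon$-solutions are uniformly Lipschitz. A locally uniform limit of $\varepsilon_j$-solutions, with $\varepsilon_j\to0$, is a $0$-solution. Indeed, the derivatives converge weakly, and (7) is a system of linear inequalities in the derivatives, with continuous coefficients.

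It follows that, for small $\varepsilon>0$, every $\varepsilon$-solution starting in $A$:

- stays in $[-\frac12,\frac12]^2$ for $\tau\le1$;
- belongs to $A$ at $\tau=1$, if it is defined there;
- has $\sup\xi>\varepsilon$ and $\inf\xi<-\varepsilon$, if it is defined on $[0,\infty)$.

If one of these properties failed along a sequence $\varepsilon_j\to0$, the Arzelà-Ascoli theorem would give a $0$-solution contradicting Step 2 or Step 3. Applying the three properties from each integer time completes the proof. □

### 3.2. The objective function

Let $n\ge3$, and write $\hat x=(x_1,x_2,x_3)$. Given a gauge $M$ satisfying Condition 2 and numbers $\rho_j^\pm>0$, put

$$N(v)=M(\hat v)+\sum_{j=4}^n\big(\rho_j^-(v_j)_++\rho_j^+(v_j)_-\big).\tag{8}$$

For $n=3$, all terms indexed by $j$ are absent. Let $\rho>0$ be an upper bound for the $\rho_j^\pm$. We have

$$N^\circ(p)=\max\big\{M^\circ(\hat p),\ p_j/\rho_j^-,\ -p_j/\rho_j^+\ :\ j\ge4\big\},$$

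so that $|p_j|\le\rho N^\circ(p)$ for $j\ge4$.

Take $\kappa$ and the linear coordinates $r,c,a$ of $\hat x$ from Proposition 2. Take $\delta,\varepsilon,A$ from Proposition 3. Set

$$\eta=\min\Big\{\frac18,\ \frac{\varepsilon}{2(2+|\kappa|)}\Big\},\qquad L=\frac{6\rho}\varepsilon,$$

and introduce the polynomials

$$U=a-(1-\eta)rc-\tfrac\kappa2r^2,\qquad W_j=x_j-Lr^4c,$$

$$R=r^2+\eta^2U^2,\qquad B=\eta^4r^6+U^6.$$

Our objective is $f=f_0+K\|x\|^{14}$, where

$$f_0=\frac{R^3}6+r^6\Big(a-\frac{rc}2\Big)+\frac{Bc^2}2+\frac{\eta^3c^8}{8\delta^6}+\frac{1+r^2+c^2}2\sum_{j=4}^nW_j^2.\tag{9}$$

**Proposition 4.** *For $K$ large enough, $f$ is a strictly convex polynomial of degree 14, minimized at $0$.*

*Proof.* We first prove that $f_0$ is convex near $0$. Dots denote derivatives along a straight line through $x$. Put

$$E=R^2(\dot r^2+\eta^2\dot U^2)+B\dot c^2+\sum_j\big(\dot W_j^2+W_j^2(\dot r^2+\dot c^2)\big).$$

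We write $o(E)$ for a term bounded by $E$ times a function of $x$ which tends to zero as $x\to0$. Note that $r,U=O(R^{1/2})$, and that $B$ lies between two positive multiples of $R^3$. Thus each of

$$R\dot r,\quad R\dot U,\quad R^{3/2}\dot c,\quad\dot W_j,\quad W_j\dot r,\quad W_j\dot c$$

is $O(E^{1/2})$. We examine the five terms of (9) in turn.

The Hessian of $\|z\|^6/6$ is at least $\|z\|^4I$, and $\ddot U=-2(1-\eta)\dot r\dot c-\kappa\dot r^2$. Taking $z=(r,\eta U)$, we obtain

$$\begin{aligned}(R^3/6)^{\cdot\cdot}&\ge R^2(\dot r^2+\eta^2\dot U^2)+\eta^2R^2U\ddot U\\&\ge R^2\big(\tfrac12\dot r^2+\eta^2\dot U^2\big)-2\eta^4R^2U^2\dot c^2+o(E).\end{aligned}$$

Since $\eta^{8/3}r^4U^2\le B$ and $\eta\le\frac18$,

$$2\eta^4R^2U^2\le4\eta^4r^4U^2+4\eta^8U^6\le4(\eta^{4/3}+\eta^8)B\le B/2.$$

For the second term, let $S=a-rc/2=U+(\frac12-\eta)rc+\frac\kappa2r^2$. Then $\dot S=\dot U+O(|\dot r|+|r\dot c|)$, and

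$$(r^6S)^{\cdot\cdot}=30r^4S\dot r^2+12r^5\dot r\dot S-r^6\dot r\dot c=o(E).$$

For the third term, $\dot B\dot c=O(E)$ and $\ddot B=O(E)$. Hence

$$(Bc^2/2)^{\cdot\cdot}=B\dot c^2+2c\dot B\dot c+\tfrac12c^2\ddot B=B\dot c^2+o(E).$$

The fourth term is convex. The second derivative of the $j$-th summand of the fifth term is

$$(1+r^2+c^2)(\dot W_j^2+W_j\ddot W_j)+4W_j\dot W_j(r\dot r+c\dot c)+W_j^2(\dot r^2+\dot c^2).$$

Here the middle term is $o(E)$, and so is

$$W_j\ddot W_j=-12Lc\,(W_j\dot r)(r^2\dot r)-8Lr\,(W_j\dot c)(r^2\dot r).$$

Adding these estimates gives $\ddot f_0\ge E/2+o(E)$. Thus $f_0$ is convex on a ball centered at $0$.

Since $\deg f_0\le14$, we have $\|\nabla^2f_0(x)\|\le C\|x\|^{12}$ outside that ball. The Hessian of $\|x\|^{14}$ is at least $14\|x\|^{12}I$. For large $K$, the degree of $f$ is therefore 14, and $\nabla^2f(x)$ is positive definite at every $x\ne0$. Finally, $\nabla f(0)=0$. □

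We fix such a $K$.

### 3.3. Behavior of the iterates

For $r>0$, define

$$\xi=\frac cr,\qquad u=\frac U{r^2}=\frac a{r^2}-(1-\eta)\xi-\frac\kappa2.$$

From now on, $O(\cdot)$ refers to $r\to0^+$, with constants that may depend on all the data fixed so far. Primes denote derivatives with respect to $\tau=\mathrm{const}-\log r$.

**Proposition 5.** *Fix $C>0$. Let $y\in\mathbb R^n$ satisfy $|\xi|,|u|\le\frac34$ and $|W_j|\le Cr^4$, with $r=r(y)>0$ sufficiently small, and let $p=\nabla f(y)$. Then:*

(1) *$M^\circ(\hat p)=r^5(1+O(r))$, and $r(d)=1+O(r)$ for every $d\in\partial M^\circ(\hat p)$;*

(2) *for each such $d$, motion in the direction $-d$ satisfies (7) at every point within distance $Cr^4$ of $\hat y$.*

*Proof.* We have $\|y\|=O(r)$ and $R=r^2(1+O(r^2))$. Differentiating $f$ in the linear coordinates $(r,c,a,x_4,\dots,x_n)$ gives

$$\begin{aligned}f_r&=r^5\big(1+O(r)\big),\\ f_a&=r^6\big(1+\eta^2u+O(r)\big),\\ f_c&=r^7\big(-\tfrac12-(1-\eta)\eta^2u+\eta^4\xi+\eta^3\xi^7/\delta^6+O(r)\big).\end{aligned}$$

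In this computation, the terms containing $W_j$ contribute $O(r^8)$, and $K\|x\|^{14}$ contributes $O(r^{13})$.

Apply Proposition 2 to $\hat p/f_r$, with $s=f_a/f_r$, $t=f_c/f_r$ and $\varrho=r$. This proves (1). In $t+s^2/2$ the constant terms cancel, and we find

$$\Delta(\hat p/f_r)=\eta^3r^2\widetilde w,\qquad\widetilde w=w+\eta\big(\xi+\tfrac12u^2\big)+O(r).\tag{10}$$

Let $\theta$ be the number associated with $d$ by Proposition 2, so that $\theta\widetilde w=|\widetilde w|/2$.

Within distance $Cr^4$ of $\hat y$, the values of $\log r$, $\xi$, $u$ and $w$ change by $O(r^2)$. By (6), motion in the direction $-d$ satisfies there

$$\xi'=\xi-\frac{c(d)}{r(d)}=\xi-\theta+O(r),$$

$$\Big(\frac a{r^2}\Big)'=\frac{2a}{r^2}-\frac{a(d)}{r\cdot r(d)}=\frac{2a}{r^2}-(\kappa+\theta)(1+\eta^2u)+O(r).$$

Consequently $\vartheta=\theta+O(r)$, and

$$u'=2u+\xi-\eta\xi-\eta\theta-\eta^2(\kappa+\theta)u+O(r).$$

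Together with (10), this gives

$$|\vartheta|\le\tfrac12+O(r),\qquad\vartheta w\ge\tfrac12|w|-2\eta-O(r),$$

$$|u'-2u-\xi|\le(2+|\kappa|)\eta+O(r).$$

By the choice of $\eta$, these inequalities imply (7) for small $r$. □

We can now prove the main result.

**Theorem 1.** *Let $n\ge3$ and $q(x,y)=N(x-y)$, where $N$ is given by (8) and $M$ satisfies Condition 2. There is a strictly convex polynomial $f$ of degree 14, minimized at $0$, with the following property. For every $\Lambda>0$ there is a nonempty open set $\Omega$ such that, for all $x^0\in\Omega$ and all admissible $\{\lambda_k\}$ bounded by $\Lambda$, the unique GPLA sequence for $g=f$ and $h=0$ satisfies:*

(1) *$x^k\to0$, with finite length;*

(2) *the cluster points of $x^k/\|x^k\|$ form a nondegenerate arc;*

(3) *for each $j\ge4$, the coordinate $x_j^k$ changes sign infinitely often.*

*Proof.* Take $f$ from Proposition 4. Assertion (1) is contained in Proposition 1.

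For $j\ge4$, put $\nu=14K\|x\|^{12}$, so that $\partial_jf=(1+r^2+c^2+\nu)W_j+\nu Lr^4c$. At every point we obtain

$$|W_j|\le\rho N^\circ(\nabla f)+Lr^4|c|\min\{1,\nu\}.\tag{11}$$

Let $r_0>0$ be small, depending on $\Lambda$, and set

$$\Omega=\big\{x:\ 0<r<r_0,\ \ (\xi,u)\in\operatorname{int}A,\ \ N^\circ(\nabla f(x))<r^4\big\}.$$

This set is open. It is nonempty, because $N^\circ(\nabla f)=O(r^5)$ when $(\xi,u)\in A$ and all $W_j$ vanish.

We prove the following statements by induction on $k$:

- $0<r(x^k)<r_0$ and $N^\circ(\nabla f(x^k))\le r(x^k)^4$;
- $r$ decreases strictly along the polygon $\hat x^0,\dots,\hat x^k$, with repeated vertices omitted;
- along this polygon, $(\xi,u)$ is an $\varepsilon$-solution in the variable $\tau=\log(r(x^0)/r)$.

They are clear for $k=0$. Assume them for $k$, and write $y=x^{k+1}$, $v=x^k-y$ and $p=\nabla f(y)$.

By Proposition 3, $|\xi|,|u|\le\frac12$ at $x^k$. By (11), $W_j(x^k)=O(r^4)$. By (4), $N(v)\le\Lambda r(x^k)^4$. For small $r_0$, Proposition 5 therefore applies at $y$ and covers the whole segment $[\hat x^k,\hat y]$, with $C$ independent of $k$ and $r_0$.

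If $\hat v=0$, then $r,\xi,u$ do not change. Since $N^\circ(\nabla f)$ does not increase, by (4), the three statements persist.

If $\hat v\ne0$, then (4) and (8) give $\hat p\in\mu_k\partial M(\hat v)$. By (2), $d=\hat v/M(\hat v)$ belongs to $\partial M^\circ(\hat p)$, and

$$N^\circ(p)=\mu_k=M^\circ(\hat p)=r(y)^5(1+O(r))\le r(y)^4.\tag{12}$$

By Proposition 5, $r$ decreases along the new segment and (7) holds on it. This completes the induction.

Since $r(x^k)\to0$, the $\varepsilon$-solution is defined on $[0,\infty)$. By Proposition 3, it satisfies each of $\xi>\varepsilon$ and $\xi<-\varepsilon$ at arbitrarily large times. On one segment, $\xi$ changes by $O(r^3)$. Hence each of the inequalities

$$\xi(x^{k+1})>\varepsilon/2,\qquad\xi(x^{k+1})<-\varepsilon/2\tag{13}$$

holds for infinitely many $k$ with $\hat v^k\ne0$. Since the increments of $\xi(x^k)$ tend to zero, its cluster values form a nondegenerate compact interval. In the coordinates $(r,c,a,x_4,\dots,x_n)$,

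$$x^k/r(x^k)=\big(1,\xi(x^k),0,\dots,0\big)+O(r).$$

This proves (2).

At the steps in (13), relations (11) and (12) give $|W_j(x^{k+1})|\le2\rho r^5$ for large $k$, because $\nu=O(r^{12})$. On the other hand, $x_j=Lr^5\xi+W_j$ and $L\varepsilon/2=3\rho$. Thus $x_j^{k+1}$ has the sign of $\xi(x^{k+1})$ at these steps, which proves (3). □

The oscillation is also present in continuous time.

**Corollary 2.** *Let $N=M$ be a gauge on $\mathbb R^3$ satisfying Condition 2, and let $f$ be the polynomial above. There is a nonempty open set such that every steepest descent curve starting in it converges to $0$, while $x(t)/\|x(t)\|$ has no limit. In particular, for every $\gamma>1$, the gradient conjecture fails for a strictly convex polynomial and a semialgebraic norm lying between $\|\cdot\|/\gamma$ and $\|\cdot\|$.*

*Proof.* Start at a point with $r>0$ small and $(\xi,u)\in\operatorname{int}A$. As long as $r>0$ and $|\xi|,|u|\le\frac34$, inclusion (5) and Proposition 5 give $dr/dt=-r^5(1+O(r))$. They also show that $(\xi,u)$ is an $\varepsilon$-solution.

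The first relation prevents $r$ from vanishing in finite time, and Proposition 3 keeps $(\xi,u)$ in $[-\frac12,\frac12]^2$. Both facts therefore hold for all $t\ge0$. Thus $r\to0$, $\|x\|=O(r)$ and $\tau\to\infty$. By Proposition 3, $c/r$ has no limit, so neither does $x/\|x\|$. The last assertion follows from Example 2. □

**Remark 1.** *The cluster directions point toward the segment $[d_0,d_1]$ of the unit sphere of $M$. On this segment, the leading part $r^6/(6M^6)$ of the quotient $f/M^6$ is constant. This is why the monotonicity in [13] is no obstacle. The motion along the segment is decided by terms of higher order.*

## 4. THE PLANAR CASE

We say that a gauge $N$ on $\mathbb R^2$ has a *piecewise $C^1$ unit circle* if $\phi\mapsto N(\cos\phi,\sin\phi)$ is $C^1$ outside a finite set modulo $2\pi$. Every semialgebraic gauge has this property. The second half of the next proof adapts the Rayleigh quotient argument of [6, 13] to proximal steps.

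**Theorem 3.** *Let $N$ be a gauge on $\mathbb R^2$ with a piecewise $C^1$ unit circle, and let $f$ be a strictly convex polynomial minimized at $0$. If $\{x^k\}$ is generated by (3), with $\{\lambda_k\}$ admissible and $x^0\ne0$, then $x^k/\|x^k\|$ converges.*

*Proof.* Assume $f(0)=0$. Write $x=x^k$, $y=x^{k+1}$, $v=x-y$ and $p=\nabla f(y)$. Since $\langle p,y\rangle>0$,

$$N^\circ(p)N(v)=\langle p,v\rangle<\langle p,x\rangle\le N^\circ(p)N(x).$$

Hence $z=(1-N(v)/N(x))\,x$ is a positive multiple of $x$, and

$$N(z)=N(x)-N(v)\le N(y),\qquad\langle p,z-y\rangle\ge0.\tag{14}$$

*Step 1: the conclusion holds if the angle between $x^k$ and $x^{k+1}$ tends to zero.* Choose polar angles $\phi_k\in\mathbb R$ of $x^k$ with $\phi_{k+1}-\phi_k\to0$. Let $\omega(\phi)$ be the point of $\{N=1\}$ with angle $\phi$, and put $G(s,\phi)=f(s\omega(\phi))$.

By (14) and strict convexity, every point $z'\ne y$ of $[y,z]$ satisfies $f(z')>f(y)$ and $N(z')\le N(y)$. Since $f$ increases along rays from the origin, for large $k$ we get

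$$G(N(y),\phi)>G(N(y),\phi_{k+1})\tag{15}$$

for all $\phi\ne\phi_{k+1}$ between $\phi_k$ and $\phi_{k+1}$.

Call a nondegenerate interval *ascending* if $G(s,\cdot)$ is nondecreasing on it for all small $s>0$. Define *descending* intervals in the same way. By (15), for large $k$ no upward step of $\{\phi_k\}$ ends in the interior of a given ascending interval. As the steps tend to zero, that interval is eventually never crossed upward. Likewise, a descending interval is eventually never crossed downward.

Let $f=\sum_if_i$ be the decomposition into homogeneous parts. Consider an interval on which $\omega$ is $C^1$. If all $f_i\circ\omega$ are constant there, the interval is of both kinds. Otherwise, let $i$ be the first index for which $f_i\circ\omega$ is not constant there. Then

$$\partial_\phi G=s^i\big((f_i\circ\omega)'+O(s)\big).$$

Thus every interval contains an ascending or a descending one.

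Now apply the same reasoning to the first $f_i\circ\omega$, if any, which is not constant on the whole circle. Its derivative takes both signs, so intervals of both kinds exist, and they repeat with period $2\pi$. It follows that $\{\phi_k\}$ is bounded. If $\liminf\phi_k<\limsup\phi_k$, some ascending or descending interval would be crossed infinitely often in both directions. Hence $\{\phi_k\}$ converges.

*Step 2: reduction to a Hessian of rank one.* Put $H=\nabla^2f(0)$, $Q=f/N^2$ and

$$D=f(z)-f(y)-\langle p,z-y\rangle\ge0.$$

The function $s\mapsto Q(s\omega)$ is a polynomial whose coefficients are bounded for $N(\omega)=1$. By (14), for some constant $C$,

$$Q(y)+\frac D{N^2(y)}\le Q(z)\le Q(x)+CN(v).$$

The sequence has finite length, so $Q(x^k)$ converges to some $Q_\infty\ge0$, and $D=o(\|y\|^2)$. Since $D=\frac12\langle H(z-y),z-y\rangle+O(\|y\|^3)$, we obtain

$$H(z-y)=o(\|y\|).\tag{16}$$

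If $H$ is nonsingular, then $z-y=o(\|y\|)$, and Step 1 applies. If $Q_\infty=0$, then $Hx=o(\|x\|)$. In that case $\nabla f(x)=o(\|x\|)$, so $v=o(\|x\|)$ by (4), and Step 1 applies again.

*Step 3: the remaining case.* Now $H=\ell\ell^T$ with $\ell\ne0$, and $Q_\infty>0$. Thus $|\langle\ell,x^k\rangle|/\|x^k\|$ is eventually bounded away from zero. By (16), the sign of $\langle\ell,x^k\rangle$ is eventually constant, say positive. Then $p/\langle\ell,y\rangle\to\ell$, and by (2) the vectors $v^k/N(v^k)$ approach the face $\partial N^\circ(\ell)$.

Choose linear coordinates $(s,t)$, with $s$ a positive multiple of $\langle\ell,\cdot\rangle$, in which this face is $\{1\}\times[t_0,t_1]$. For large $k$ we have $s(v^k)>0$. Put

$$\zeta_k=t(x^k)/s(x^k),\qquad\theta_k=t(v^k)/s(v^k).$$

Then $\zeta_k$ is a convex combination of $\zeta_{k+1}$ and $\theta_k$. Since $x^k=\sum_{i\ge k}v^i$, it is also a weighted mean of the $\theta_i$ with $i\ge k$. Hence $\operatorname{dist}(\zeta_k,[t_0,t_1])\to0$.

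Suppose that $\liminf\zeta_k<\limsup\zeta_k$. By strict convexity, the polynomial $s\mapsto\partial_tf(s,\zeta s)$ vanishes identically for at most one $\zeta$. Choose any other $\zeta$ strictly between the two limits, so that $t_0<\zeta<t_1$. Assume that this polynomial is positive for small $s>0$; the other case is symmetric.

Let $k$ be large and $\zeta_{k+1}\ge\zeta$. Then $\partial_tf(y)>0$ by convexity, and also $\partial_sf(y)>0$. The vector $d=v/N(v)$ maximizes $\langle p,\cdot\rangle$ on the unit ball, and $s(d)\le1$. Comparing it with $(1,t_1)$ gives $t(d)\ge t_1$. Since $s(d)\to1$, we get $\theta_k>\zeta$, and therefore $\zeta_k\ge\zeta$.

Thus $\{\zeta_k\}$ eventually never crosses $\zeta$ upward, which is a contradiction. So $\{\zeta_k\}$ converges, and so does $x^k/\|x^k\|$. □

## 5. APPLICATION: THE OPTIMAL SIZE OF THE FIRM PROBLEM

### 5.1. A firm with several products

We use the model of [4, Section 5] with $n\ge4$ products, where $x_i$ is the workforce assigned to product $i$. Products 2 and 3 share a Euclidean adjustment cost. Each other product has its own hiring and firing costs $\rho_i^\pm>0$. The cost of changing from $x$ to $y$ is

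$$q(x,y)=\sqrt{(y_2-x_2)^2+(y_3-x_3)^2}+\sum_{i\ne2,3}\big(\rho_i^+(y_i-x_i)_++\rho_i^-(x_i-y_i)_+\big).\tag{17}$$

This has the form (8), with $M$ as in Example 1.

As in the basic example of increasing returns in [4], production has a fixed cost and constant unit costs. The linearized component $h$ is then affine. Hence the entrepreneur follows (3), applied to the unrealized profit.

### 5.2. Approaching a variational trap

**Corollary 4.** *Let $n\ge4$, let $q$ be given by (17), and let $x^*$ have positive coordinates. There is a strictly concave polynomial profit, maximized at $x^*$, with the following property. For every $\Lambda>0$ there is a nonempty open set of initial workforces from which, for all admissible $\{\lambda_k\}$ bounded by $\Lambda$:*

(1) *all workforces remain positive and converge to $x^*$, and $\sum_kq(x^k,x^{k+1})<\infty$;*

(2) *the direction from which the firm approaches $x^*$ has no limit;*

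(3) *for each product $j\ge4$, the firm hires in infinitely many periods and fires in infinitely many periods.*

*Proof.* Take the profit $\bar\pi-f(x-x^*)$, where $\bar\pi$ is a constant and $f$ is given by Theorem 1. The proof of that theorem gives $\|x^k-x^*\|=O(r_0)$ for all $k$, so the workforces remain positive when $r_0$ is small. Assertions (1) and (2) follow from Theorem 1 and Condition 1. Finally, $x_j^k-x_j^*$ changes sign infinitely often, which gives (3). □

**Remark 2.** *Every move in this transition is worthwhile in the sense of [4], with ratio $1/(2\lambda_k)$. The limit is the unique global optimum, so it is a stationary trap for every positive ratio. The reversals thus occur in a fixed environment, with a known profit and exact optimization in each period.*

## 6. CONCLUSIONS

Under Condition 1, convergence of the generalized proximal algorithm cannot be improved to convergence of directions, or to eventual monotonicity of the coordinates. This holds even for strictly convex polynomials and semialgebraic gauges. Within that class, and with $h$ affine, directions always converge in dimension two and can fail to converge in dimension three.

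The construction uses a degenerate minimizer, a segment in the unit sphere, and a curved kink of the polar gauge. It therefore does not settle the case of gauges with a strictly convex unit ball. Nor does it settle the case of polyhedral gauges in dimension at least three, which includes firms that have only hiring and firing costs.
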